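# Capacity of coverage paths under coordinating vector fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinating vector field drives robots onto a common path with prescribed parameter offsets, and irrational Lissajous curves have been proposed as paths for area and volume coverage. We ask how many robots one fixed path in $\mathbb R^n$, $n\ge2$, can carry if their steady-state distances must be at least $\delta$. For a Lissajous curve that is dense in a box, the answer is one. For paths $F(\omega w)$ with $n$ rationally independent frequencies and a torus map $F$ of Hölder smoothness $r\in[2,3]$, the answer is $O(\delta^{-(n-1)-1/r})$, and this order is attained for every such $r$. These paths therefore miss the packing order $\delta^{-n}$ by a power of $\delta$. Outside this class, almost all of the loss can be removed. For every $\varepsilon\in(0,1]$, we construct a smooth unit-speed path of curvature $O(1/\varepsilon)$ that covers the unit cube and stays in a cube of side $1+2\varepsilon$. As $\delta\to0$, it carries at least a fraction $(1+2\varepsilon)^{-n}-o(1)$ of the robots that could be parked in the larger cube.

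## I. Introduction

Placing a whole team on one path is an economical way to monitor a region: each robot surveys all of it, and coordination reduces to agreement on one scalar. Yao, Garcia de Marina, Sun and Cao [1] obtain this agreement globally, for any number of robots. They propose to use their method on Lissajous curves with irrational frequencies, so that the team covers a region while keeping prescribed distances. The distances they control are parametric, whereas safety depends on physical distances. We study how far coverage, scalability and physical separation can be achieved together.

**Related work:** The field of [1], analyzed in [2], builds on the singularity-free field of [3]. In [1], collisions are left to an additional reactive term. Separation by offsets alone has been studied on closed curves. The work [4] places $N=a+b$ robots on a Lissajous curve with integer frequencies $a,b$. Its guaranteed clearance in a fixed rectangle has order $N^{-2}$, and the curve changes with $N$. Lissajous knots are used in [5], and [6] gives conditions for placing four robots on each of three trochoids. We know of no earlier sharp bounds for a fixed dense path.

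Our problem leads to sets whose differences avoid a curve. Such questions go back to the Furstenberg–Sárközy theorem [7], and continuous versions in terms of Hausdorff dimension appear in [8], [9]. We use Ruzsa's digit construction [10]. Bending a curve to control its position relative to a lattice is an idea that goes back to Jarník [11]. Viewing a torus translation as an exchange of boxes is classical in ergodic theory.

**Contributions:** All results concern one fixed path and steady-state separation.

1. For paths with $n$ independent frequencies and smoothness $r\in[2,3]$, we find the exact order of the largest possible capacity (Theorem 1). In the plane it runs from $\delta^{-3/2}$ to $\delta^{-4/3}$.
2. We construct a unit-speed path of bounded curvature whose asymptotic capacity is within any prescribed fraction of the sphere-packing bound (Theorem 2). In the plane, this one path separates $N$ robots by the optimal order $N^{-1/2}$ for all $N$.
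3. A dense Lissajous curve cannot separate two robots (Proposition 1). An irrational spirograph with unequal arms carries at least a constant times $\delta^{-1.075}$ robots (Theorem 3).

**Notations:** Throughout, $n\ge2$ and $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. The standard basis is $e_1,\dots,e_n$, and $\{x\}$ is the coordinatewise fractional part of a vector $x$. The class $\mathrm{Lip}^2$ consists of maps with Lipschitz first derivatives. For $2<r\le3$, the class $\mathrm{Lip}^r$ consists of maps with $(r-2)$-Hölder second derivatives. Constants $c,C>0$ may change from line to line and never depend on $\delta$.

## II. Preliminaries

Let all robots share the path $f:\mathbb R\to\mathbb R^n$. Robot $i$ has position $p_i$, virtual coordinate $w_i$, offset $w_i^*$ and error $\Phi_i=p_i-f(w_i)$. With $\varsigma=(-1)^n$, the field of [1] gives

$$
\begin{aligned}
\dot p_i&=\varsigma f'(w_i)-K_i\Phi_i,\\
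\dot w_i&=\varsigma+f'(w_i)^\top K_i\Phi_i-k_c\sum_{j\in\mathcal N_i}(w_i-w_j-w_i^*+w_j^*),
\end{aligned}\tag{1}
$$

where $K_i$ is positive diagonal, $k_c>0$, and $\mathcal N_i$ is the set of neighbors of robot $i$.

**Assumption 1.** The communication graph is undirected and connected, $f\in C^2$, and $f',f''$ are bounded.

We use three known facts.

- **Convergence** ([1, Theorem 1], [2]). Under Assumption 1, every solution of (1) satisfies $\Phi_i\to0$ and $w_i-w_j\to w_i^*-w_j^*$.
- **Kronecker's theorem.** If the entries of $\omega\in\mathbb R^n$ are rationally independent, every half-orbit of $w\mapsto\omega w$ is dense in $\mathbb T^n$. If $1,\alpha_1,\dots,\alpha_n$ are rationally independent, every half-orbit of $k\mapsto\{k\alpha\}$, $k\in\mathbb Z$, is dense in $[0,1]^n$.
- **Packing** [12]. Let $P_\delta(L)$ be the largest number of points in $[0,L]^n$ with mutual distances at least $\delta$. Then $P_\delta(L)\sim\sigma_n(L/\delta)^n$ as $L/\delta\to\infty$. Here $\sigma_n$ is the optimal number density of balls of unit diameter, and $\sigma_2=2/\sqrt3$.

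**Question:** If the path must cover a region, how many robots can the offsets keep physically apart?

## III. Capacity of paths with $n$ frequencies

### A. Mathematical problem formulation

A path *covers* a set if each point of the set is a limit point of $f(w)$, both as $w\to\infty$ and as $w\to-\infty$. A *coverage path* covers a set with nonempty interior. Define

$$
\operatorname{sep}_f(w^*)=\liminf_{s\to\infty}\ \min_{i\ne j}\|f(\varsigma s+w_i^*)-f(\varsigma s+w_j^*)\|.
$$

The *capacity* $\operatorname{cap}_f(\delta)$ is the largest $N$ for which some $w^*\in\mathbb R^N$ has $\operatorname{sep}_f(w^*)\ge\delta$. The value $N=1$ is always allowed.

**Lemma 1.** Under Assumption 1, every solution of (1) satisfies
$$\liminf_{t\to\infty}\min_{i\ne j}\|p_i(t)-p_j(t)\|=\operatorname{sep}_f(w^*).$$

*Proof.* Convergence and (1) give $\dot w_1\to\varsigma$. Thus the continuous function $s(t)=\varsigma(w_1(t)-w_1^*)$ tends to infinity. Since $f$ is Lipschitz, $p_i(t)-f(\varsigma s(t)+w_i^*)\to0$ for every $i$. ∎

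**Problem 1.** Determine how fast $\operatorname{cap}_f(\delta)$ can grow as $\delta\to0$ for a fixed bounded coverage path.

An *$n$-frequency path* has the form $f(w)=F(\omega w)$, where $F:\mathbb T^n\to\mathbb R^n$ is continuous and $\omega$ has rationally independent entries. It covers $F(\mathbb T^n)$. Dense Lissajous curves, roses and spirographs are examples. Fewer frequencies cannot give coverage with a Lipschitz $F$, because the image then has zero volume.

For such a path, put
$$D_F(\alpha)=\min_{\theta\in\mathbb T^n}\|F(\theta+\alpha)-F(\theta)\|.$$
By Kronecker's theorem,

$$
\operatorname{sep}_f(w^*)=\min_{i\ne j}D_F(\omega w_i^*-\omega w_j^*).\tag{2}
$$

The function $D_F$ is continuous, and the phases $\omega w_i^*$ can approximate any points of the torus. Hence, for a finite set $A\subset\mathbb T^n$,

$$
D_F(a-a')>\delta\ \text{ for all distinct }a,a'\in A\quad\Longrightarrow\quad\operatorname{cap}_f(\delta)\ge|A|.\tag{3}
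$$

### B. Design of a twist function

In our construction, robots move back and forth across a shell, in layers. Different layers must pass through one another. We twist the motion so that, whenever two layers meet, the robots of one fall into the gaps of the other. Since the path is fixed, one twist has to work at every scale.

**Lemma 2.** For every $r\in[2,3]$, there is an odd $\pi$-periodic function $g\in\mathrm{Lip}^r$ with $|g|\le1$ such that

$$
\operatorname{dist}\big(2\cdot5^{rk}g(j5^{-k}),\mathbb Z\big)\ge\tfrac1{11}\tag{4}
$$

for all integers $k\ge1$ and $1\le|j|\le5^k$.

*Proof.* We first construct $g$ on $\mathbb R$ without periodicity.

*Case $r\in\{2,3\}$.* The spline
$$S(x)=\sum_{i=0}^r(-1)^i\binom ri(x-1-i)_+^r$$
vanishes for $x\le1$ and increases to the value $r!$, which it keeps for $x\ge r+1$. Set
$$g(s)=\sum_{m\ge1}5^{-rm}S(5^ms)\quad(s\ge0),\qquad g(-s)=-g(s).$$
The series and its first $r-1$ derivatives converge uniformly and vanish at zero. The $r$-th derivatives of the summands are uniformly bounded and are supported in the disjoint intervals $[5^{-m},4\cdot5^{-m}]$. Therefore $g\in\mathrm{Lip}^r$.

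Let $j\ge1$. A summand with $m\le k$ contributes to $5^{rk}g(j5^{-k})$ the integer
$$\sum_{i=0}^r(-1)^i\binom ri\big(j-(1+i)5^{k-m}\big)_+^r.$$
For $m>k$, the argument of $S$ is at least $5$, so these summands contribute $r!/(5^r-1)$ in total. The number in (4) is thus congruent modulo one to $1/6$ if $r=2$, and to $3/31$ if $r=3$. Negative $j$ follows by oddness.

*Case $2<r<3$.* Fix a smooth even function $\varphi$ supported in $(-\frac12,\frac12)$, with $0\le\varphi\le1$ and $\varphi(0)=1$. Put
$$g=\sum_{k\ge1}u_k,\qquad u_k(s)=5^{-rk}\sum_{j\ne0}c_{kj}\varphi(5^ks-j).$$
Inductively choose $c_{kj}=-c_{k,-j}\in[-\frac14,\frac14]$ so that
$$2\cdot5^{rk}(u_1+\dots+u_k)(j5^{-k})\in\tfrac12+\mathbb Z\qquad(j\ne0).$$
Later summands change this number by at most $\frac1{2(5^r-1)}\le\frac1{48}$, which proves (4). Since $\|u_k^{(i)}\|_\infty\le C5^{(i-r)k}$ for $i\le3$, we have $g\in C^2$ and
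$$|g''(s)-g''(s')|\le C\sum_k\min\big\{5^{(2-r)k},\,5^{(3-r)k}|s-s'|\big\}\le C|s-s'|^{r-2}.$$

In both cases $|g|\le1$. Multiply $g$ by a smooth even cutoff with values in $[0,1]$ that equals one on $[-1,1]$ and is supported in $(-\pi/2,\pi/2)$. Then extend it periodically. ∎

### C. Capacity analysis

**Theorem 1.** Let $2\le r\le3$.

1. Every $n$-frequency path with $F\in\mathrm{Lip}^r$ satisfies $\operatorname{cap}_f(\delta)\le C\delta^{-(n-1)-1/r}$ for $0<\delta\le1$.
2. There is an $F\in\mathrm{Lip}^r$ such that, for every rationally independent $\omega$, the path $F(\omega w)$ is a coverage path with $\operatorname{cap}_f(\delta)\ge c\,\delta^{-(n-1)-1/r}$ for $0<\delta\le1$.

The constants depend only on $F$ and $r$.

*Proof.* 1) Let $\theta_0$ maximize the first coordinate of $F$. The Jacobian at $\theta_0$ has a zero row, so its kernel contains a unit vector $v$. Consider $F(\theta_0+sv/2)-F(\theta_0-sv/2)$. Its linear Taylor term vanishes, and for $r>2$ its quadratic terms cancel. It is therefore $O(|s|^r)$. Since $F$ is Lipschitz,
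$$D_F(sv+z)\le C(|s|^r+\|z\|).$$

Cover $[0,2\pi)^n$ by boxes with side $c\delta^{1/r}$ along $v$ and sides $c\delta$ in the orthogonal directions. This takes $O(\delta^{-(n-1)-1/r})$ boxes. For small $c$, two phases in one box have $D_F<\delta$ at their difference. By (2), each box contains the phase of at most one robot.

2) Fix a smooth embedding $\Xi:\mathbb T^{n-1}\times[-1,1]\to\mathbb R^n$. For $n=2$, take $\Xi(\theta,y)=(2+y)(\cos\theta,\sin\theta)$. To raise the dimension, translate the image into an open half-space and revolve it about the bounding hyperplane. By compactness, $\Xi$ is bi-Lipschitz. With $g$ from Lemma 2, define

$$
F(\theta,\psi)=\Xi\big(\theta+g(\psi)e_1,\ \cos\psi\big),\qquad(\theta,\psi)\in\mathbb T^{n-1}\times\mathbb T.\tag{5}
$$

This map is in $\mathrm{Lip}^r$ and has the same image as $\Xi$, so it gives a coverage path.

For $h=5^{-k}$ and $\tau=h^r$, take
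$$A=(\tau\mathbb Z\cap[0,1])^{n-1}\times(2h\mathbb Z\cap[0,2]),\qquad |A|\ge\tau^{-(n-1)-1/r}.$$
After any common translation, two distinct points of $A$ have the form $(\theta+\alpha,\psi+s)$ and $(\theta,\psi-s)$. Here $\alpha\in(\tau\mathbb Z\cap[-1,1])^{n-1}$ and $s\in h\mathbb Z\cap[-1,1]$. We show that the corresponding arguments of $\Xi$ are at least $c\tau$ apart.

If $s=0$, they differ by $\alpha\ne0$, and the claim holds.

Suppose $s\ne0$. Let $d=\operatorname{dist}(\psi,\pi\mathbb Z)$, and let $\Lambda$ be a Lipschitz constant of $g'$. The last coordinates differ by

$$
2|\sin\psi\,\sin s|\ge d|s|.\tag{6}
$$

The first coordinates differ by $\alpha_1+G(\psi)$, where $G(\psi)=g(\psi+s)-g(\psi-s)$. This difference has absolute value at most $3<\pi$, so its absolute value is also the distance on $\mathbb T$. We have $G=2g(s)$ on $\pi\mathbb Z$, and $|G'|\le2\Lambda|s|$. By (4),

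$$
|\alpha_1+G(\psi)|\ge\frac{\tau}{11}-2\Lambda d|s|.\tag{7}
$$

One of the right-hand sides of (6) and (7) is at least $\tau/(11(1+2\Lambda))$. This proves the claim.

Consequently $D_F(a-a')\ge c\tau$ for distinct $a,a'\in A$, with $c$ independent of $k$. For small $\delta$, choose the largest $k$ with $c5^{-rk}>\delta$ and apply (3). Decreasing the constant handles the remaining $\delta\le1$. ∎

*Remark 1.* For $r>2$, the paths in part 2 meet the smoothness requirements of Assumption 1. Letting $r\downarrow2$ shows that $n-\frac12$ is the sharp exponent for $F\in C^2$. On a planar two-frequency path, $N$ robots have separation $O(N^{-2/3})$ if $F\in C^2$, and $O(N^{-3/4})$ if $F\in C^3$. By Lemma 1, no choice of gains or connected graph changes these limits.

## IV. A path for a Dubins-car-like model

The loss in Theorem 1 arises because a differentiable map $\mathbb T^n\to\mathbb R^n$ must have a singular point. We avoid this by cutting the torus open into a cube. A torus translation then becomes an exchange of boxes, which we carry out by sliding. We also make the speed constant, as a fixed-wing aircraft requires.

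Regard $Q=[0,1)^n$ as filled with material points, and let $d_{\mathrm T}$ be the Euclidean quotient distance on $\mathbb R^n/\mathbb Z^n$. A *move* slides part of the material monotonically along one coordinate axis and leaves the rest fixed.

**Lemma 3.** Let $0<\mu<1$ and $\alpha\in(0,\mu)^n$. A finite sequence of moves takes every $x\in Q$ to $\{x+\alpha\}$. Throughout, the material stays in $[-3\mu,1+3\mu]^n$, and points starting at $x,y$ stay at least $\min\{\mu,d_{\mathrm T}(x,y)\}$ apart.

*Proof.* Torus translations preserve $d_{\mathrm T}$, so we can shift one coordinate at a time. Consider a shift of $x_1$ by $a\in(0,\mu)$. Call $x_1$ horizontal and $x_2$ vertical.

Split $Q$ into the *body* $x_1<1-a$ and the *slab* $x_1\ge1-a$. Pull the slab right by $\mu$. No distance decreases.

Cut the slab into finitely many rods of height at most $\mu$, which form the *right stack*. We build a *left stack* in the column $-\mu-a\le x_1<-\mu$. Repeatedly take the lowest remaining rod of the right stack and move it as follows.

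1. Lower it by $\mu$. Its distances to the right stack do not decrease. Its horizontal gap to everything else is at least $\mu$.
2. Move it right by $2\mu$. Its vertical gap to the right stack and its horizontal gap to everything else are at least $\mu$.
3. Raise it until its bottom has height $1+\mu$. Its horizontal gap to all other material is at least $2\mu-a>\mu$.
4. Move it left until it is above the left column. Its vertical gap to all other material is at least $\mu$.
5. Lower it to its original height. Its horizontal gap to the body and the right stack is at least $\mu$. Its pointwise distances to the left stack, which lies below it, decrease to their original values.

Within the body, a stack or a rod, distances have their original values, which are at least the toral distances. The body and the two stacks are at least $\mu$ from one another.

When all rods have been transferred, push the left stack right by $\mu$. For $x$ in the slab and $y$ in the body, the distance decreases to $\|x-e_1-y\|\ge d_{\mathrm T}(x,y)$. Finally, translate everything right by $a$. All positions used lie in the stated cube. ∎

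The next lemma performs a move with robots that can neither stop nor change speed.

**Lemma 4.** There are absolute constants $\ell\ge1$ and $C$ with the following property. For every axis $e_i$, every $\mu>0$ and every $|u|\le\mu/2$, there are smooth unit-speed curves $\gamma^\pm:[0,\ell\mu]\to\mathbb R^n$ such that:

- both start at $0$, have velocity $e_1$ near both ends, and have curvature at most $C/\mu$;
- $\gamma^-$ ends at $0$;
- $\gamma^+(t)-\gamma^-(t)=\chi(t)ue_i$, where $\chi$ is nondecreasing from $0$ to $1$.

*Proof.* By scaling, take $\mu=1$. Start with a square in the $(e_1,e_2)$-plane with smoothly rounded corners and straight sides of length $3$. Traverse it at unit speed from the origin, placed at the midpoint of the side with direction $e_1$. Let $\ell$ be its length.

Choose $j\in\{1,2\}$ with $j\ne i$. On each of the sides with directions $e_j$ and $-e_j$, select a unit time interval away from the starting point. Fix a smooth function $\varphi$ supported in $(0,1)$, with $0\le\varphi\le2$ and integral one. Put $q=u\varphi/2$, so that $|q|\le\frac12$. On the two intervals, replace the velocities respectively by
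$$\sqrt{1-q^2}\,e_j+qe_i,\qquad-\sqrt{1-q^2}\,e_j\pm qe_i.$$
These are unit vectors with uniformly bounded derivatives. The changes in displacement along $e_j$ cancel, and the added displacement along $e_i$ is $u/2\pm u/2$. The velocities of the two curves differ only on the second interval, and there by $u\varphi e_i$. ∎

**Theorem 2.** There are absolute constants $c,C>0$ such that, for every $n\ge2$ and $0<\varepsilon\le1$, some $C^\infty$ path $f:\mathbb R\to[-\varepsilon,1+\varepsilon]^n$ has the following properties.

1. It covers $[0,1]^n$.
2. It satisfies $\|f'\|=1$ and $\|f''\|\le C/\varepsilon$.
3. For every $0<\delta\le c\varepsilon$,
$$P_\delta(1-2\delta)\le\operatorname{cap}_f(\delta)\le P_\delta(1+2\varepsilon).$$

The upper bound holds for every path in that cube. The ratio of the lower bound to the upper bound tends to $(1+2\varepsilon)^{-n}$ as $\delta\to0$.

*Proof.* Put $c=1/(3+\ell)$ and $\mu=c\varepsilon$. Choose $\alpha\in(0,\mu)^n$ with $1,\alpha_1,\dots,\alpha_n$ rationally independent. Divide the moves of Lemma 3 into steps of length at most $\mu/2$. In each step, let the moved points follow translates of $\gamma^+$, and let all other points follow translates of $\gamma^-$.

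At each instant, the resulting configuration is one from Lemma 3, translated by the common vector $\gamma^-(t)$. This vector has norm at most $\ell\mu$. We obtain unit-speed curves $\Gamma_x:[0,T]\to[-\varepsilon,1+\varepsilon]^n$, all of one duration $T$, with

$$
\Gamma_x(0)=x,\qquad\Gamma_x(T)=\{x+\alpha\},\qquad\|\Gamma_x(t)-\Gamma_y(t)\|\ge\min\{\mu,d_{\mathrm T}(x,y)\}.\tag{8}
$$

Join these curves along one orbit:
$$f(kT+t)=\Gamma_{\{k\alpha\}}(t),\qquad k\in\mathbb Z,\quad0\le t\le T.$$
The endpoints agree and the velocity is $e_1$ near every junction. Hence $f$ is smooth and has property 2. Property 1 follows from $f(kT)=\{k\alpha\}$.

Now let $\delta\le\mu$. Take $P_\delta(1-2\delta)$ points of $[0,1-2\delta]^n$ with mutual distances at least $\delta$. Dilate them slightly, so that their distances exceed $\delta$ and they remain in a cube of side less than $1-\delta$. Their toral distances then also exceed $\delta$. By Kronecker's theorem, we can approximate them by points $\{k_i\alpha\}$ that retain this property.

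Set $w_i^*=k_iT$. By (8) and the translation invariance of $d_{\mathrm T}$, for every $w\in\mathbb R$ and $i\ne j$,
$$\|f(w+w_i^*)-f(w+w_j^*)\|\ge\min\{\mu,d_{\mathrm T}(k_i\alpha,k_j\alpha)\}\ge\delta.$$
This proves the lower bound.

Conversely, suppose any path in the cube has offsets with separation at least $\delta$. A subsequential limit of its configurations is a set with mutual distances at least $\delta$, which proves the upper bound. The limit of the ratio follows from the packing asymptotics. ∎

*Remark 2.* Lemma 1 applies to this path, so the unmodified field (1) attains the stated separation asymptotically from every initial state. Only the offsets depend on the team size. In the plane, the capacity is at least $(2/\sqrt3-o(1))\delta^{-2}$, and the steady motion is feasible for unit-speed Dubins cars with turn rate $C/\varepsilon$. We make no claim about convergence for the Dubins model or about safety during the transient.

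## V. Examples

### A. Lissajous curves

**Proposition 1.** Let $f_j(w)=A_j\cos(\omega_jw+\vartheta_j)+m_j$ for $j=1,\dots,n$. If $f$ is a coverage path, or if all $\vartheta_j$ vanish, then $\operatorname{cap}_f(\delta)=1$ for every $\delta>0$.

*Proof.* For any offset difference $\Delta$,
$$f_j(w+\Delta/2)-f_j(w-\Delta/2)=-2A_j\sin(\omega_j\Delta/2)\sin(\omega_jw+\vartheta_j).$$
It suffices to show that $\omega w+\vartheta$ approaches $0\in\mathbb T^n$ along sequences $w\to\pm\infty$. If $\vartheta=0$, this is the recurrence of torus rotations. If $f$ is a coverage path, its frequencies are rationally independent, since otherwise it lies in a smooth image of a compact null set. Kronecker's theorem then applies. ∎

The volume coverage simulation in [1, Fig. 2] has zero phases. Under (1), every pair of its robots therefore comes arbitrarily close infinitely often, whatever the offsets. That particular curve is also not dense in its cube, because its frequencies $4.1$ and $7.1$ are commensurable.

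### B. Roses and spirographs

**Theorem 3.** Let $f(w)=e^{\mathrm i\omega_1w}+\rho e^{\mathrm i\omega_2w}\in\mathbb C$, with $\omega_1/\omega_2$ irrational. For $0<\delta\le1$, with constants depending on $\rho$:

1. If $\rho=1$, then $c\delta^{-1}\le\operatorname{cap}_f(\delta)\le C\delta^{-1}$.
2. If $0<\rho<1$, then $c\delta^{-1-\kappa}\le\operatorname{cap}_f(\delta)\le C\delta^{-4/3}$, where $\kappa=\frac{2\log3}{15\log7}>0.075$.

*Proof.* The two arms rotate independently on the torus, so
$$D_F(2u,2v)=2\big|\,|\sin u|-\rho|\sin v|\,\big|.$$
For $\rho=1$, this gives $D_F(\alpha)\le\operatorname{dist}(\alpha_1-\alpha_2,2\pi\mathbb Z)$, so the capacity is at most $2\pi/\delta$. The $N$ phases $(2\pi j/N,0)$ have separation $2\sin(\pi/N)$. Together with (3), this proves part 1.

Let $\rho<1$. The upper bound is Theorem 1 with $r=3$. For the lower bound, assign the phase $(2(X+Y),2(X-Y)/\rho)$ to each point $(X,Y)\in\mathbb R^2$. For two points with difference $(x,y)$, the value of $D_F$ is $4\min\{|H(x,y)|,|H(y,x)|\}$, where

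$$
H(x,y)=\tfrac12\Big[\sin(x+y)-\rho\sin\frac{x-y}{\rho}\Big]=y+\lambda x^3+O\big(|x|^5+|y|(x^2+y^2)\big)\tag{9}
$$

and $\lambda=(\rho^{-2}-1)/12>0$.

*A set without cube differences.* We follow Ruzsa [10]. Let $R=7^k$. Let $B$ consist of the integers in $[0,R^3)$ whose base-$7$ digits in positions $0,3,6,\dots$ lie in $\{0,2,4\}$. Then $|B|=3^kR^2$. If two distinct elements differed by a cube, their lowest differing digit would have a position divisible by three. Those digits would differ by $\pm1$ modulo $7$, which is impossible.

*The configuration.* Fix a small $\eta>0$ depending only on $\rho$. Put $h=\eta R^{-5/2}$ and $\tau=\lambda h^3$, so that $\tau R^3\le h/10$. Take the points
$$(ih+z,\ jh+z),\qquad z=\tau b+5\tau R^3l+4Rhm,$$
where $b\in B$ and the other integer indices satisfy
$$0\le i,j<R,\qquad0\le l\le\frac h{20\tau R^3},\qquad0\le m\le\frac\eta{Rh}.$$
There are at least $\eta3^k/(20\tau)$ index tuples, and $0\le\tau b+5\tau R^3l<h/2$.

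We claim that the difference $(x,y)$ arising from distinct tuples satisfies $|H(x,y)|\ge\tau/2$. Primes denote the indices of the second tuple.

- If $m\ne m'$, then $3Rh\le|y|\le5\eta$ and $|x|\le2|y|$. By (9), $|H|\ge|y|/2\ge\tau$.
- If $m=m'$, then $|x|,|y|\le Rh$. Thus $|\lambda x^3|\le\tau R^3$, $|x|^5\le\eta^2\tau/\lambda$ and $x^2+y^2\le2\eta^2R^{-3}$. When $|y|\ge4\tau R^3$, (9) again gives $|H|\ge\tau$.
- If $m=m'$ and $|y|<4\tau R^3$, then $j=j'$, and hence $l=l'$. So $y=\tau(b-b')$ and $x=(i-i')h+y$. Replacing $x$ by $(i-i')h$ changes $x^3$ by at most $3R^2h^2|y|\le3\eta^2\tau$. Therefore
$$H(x,y)=\tau\big(b-b'+(i-i')^3\big)+O(\eta^2\tau).$$
The integer in parentheses is nonzero, because the tuples are distinct and $B$ has no nonzero cube differences.

This proves the claim. Exchanging the roles of $i$ and $j$ gives the same bound for $H(y,x)$. All the phases are therefore distinct, and (3) gives $\operatorname{cap}_f(\tau)\ge\eta3^k/(20\tau)$. Since $\tau=\lambda\eta^37^{-15k/2}$, this equals $c\tau^{-1-\kappa}$. Monotonicity of the capacity extends the bound to all $\delta\le1$. ∎

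*Remark 3.* The set $B$ also gives a better example with $F\in C^\infty$. In (5), take a smooth odd $\pi$-periodic $g$ with $|g|\le1$ and $g(s)=s^3/2$ on $[-1,1]$. Use $h=7^{-k}$ and $\tau=h^3$, and restrict the first coordinate of $A$ to $\tau B$. For $s=jh\ne0$, we have $\alpha_1+2g(s)=\tau(b-b'+j^3)$, a nonzero multiple of $\tau$, so (7) still holds. The capacity is at least $c\delta^{-(n-1)-\beta}$, where $\beta=\log3/(3\log7)>0.188$.

## VI. Conclusions and future work

The number of robots that the coordinating vector field can keep apart in steady state is determined by the path. Dense Lissajous curves carry one robot. Among paths with $n$ independent frequencies and smoothness $r\in[2,3]$, the best capacity has exact order $\delta^{-(n-1)-1/r}$. A smooth unit-speed path built from an exchange of boxes comes within any prescribed fraction of the packing bound, which no controller can exceed.

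Three questions remain open here. For $F\in C^\infty$, the best exponent lies between $n-1+0.188$ and $n-1+\frac13$. We have not determined the capacity of quasi-periodic paths with more than $n$ frequencies. We have also not optimized revisit times, and their trade-off with capacity deserves study.
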